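# Optimal Separation for Latent Group Recovery in Distributional Data Response Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-valued responses may share covariate effects while their baseline curves fall into unobserved groups. Han, Li and You (2021) modelled this situation for $n$ densities, each observed through $T$ draws. They stated that the groups and their number can be recovered when the baseline curves are much more than $T^{-2/5}$ apart.

We show that recovery is governed by a different quantity: the smallest distance $\Delta(\tau)$ between group curves in the metric $(\Sigma+\tau I)^{-1}$, where $\Sigma$ is the error covariance. Our procedure knows neither $\Sigma$, the covariate effects nor the number of groups. For $\log^2n\le T\le(n/\log n)^{4/5}$ and errors with bounded slope, it recovers all groups when $\Delta^2(1/T)\ge C\log n$. For every admissible Gaussian error law, all procedures fail when $\Delta^2(1/T)=o(\log n)$. Unbounded errors cost a factor $\log n$ in $T$, and we prove that this cost can be unavoidable. After grouping, the error due to unobserved densities falls from $T^{-2/5}$ to $T^{-1}$. The oracle property then holds for $T\gg n^{1/2}$, in place of $T\gg n$.

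## 1 Introduction

In many studies the response of a subject is a distribution, seen only through a sample. Petersen and Müller (2016) introduced the log quantile density (LQD) transformation to move such responses into a linear space. Han, Müller and Park (2020) built an additive regression model on it. Both estimate each density separately first. Zhou and Müller (2023) avoided that step for regression in the Wasserstein metric.

A second line of work looks for latent groups of subjects. Su, Shi and Phillips (2016) used penalization in panel models. Vogt and Linton (2017) clustered regression curves, and Chen (2019) applied hierarchical agglomerative clustering (HAC). Han, Li and You (2021), cited below as HLY, joined the two lines in the model

$$
f_i(u)=m_{k(i)}(u)+\sum_{l=1}^p g_l(u,X_{il})+\varepsilon_i(u),\qquad u\in[0,1],\quad 1\le i\le n. \tag{1}
$$

Here $f_i$ is the transform of a density $z_i$, and $k(i)=k$ for $i\in G_k$, where $G_1,\dots,G_K$ is an unknown partition. One observes $X_i$ and, given $z_i$, independent draws $Y_{i1},\dots,Y_{iT}$ from $z_i$.

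Theorems 2 and 3 of HLY state that the partition and $K$ are recovered with probability tending to one. Their separation condition, at its best bandwidth, asks for distances much larger than $T^{-2/5}$. The same term enters the rates in their Theorem 4, and their Theorem 5 assumes $T\gg n$.

Two features of (1) call for a different approach. First, the covariates are constant within a subject. In the initial least squares problem of HLY, each covariate regressor is therefore a linear combination of the subject-specific regressors, and the two effects are not identified. Second, a smooth error $\varepsilon_i$ does not average out as $T$ grows. Fixed, distinct group curves can then be unrecoverable for every $T$.

The role of the error covariance is understood in related problems. Delaigle and Hall (2012) and Berrendero, Cuevas and Torrecilla (2018) explained when functional classification can be perfect. Delaigle, Hall and Pham (2019) carried this idea to clustering. Chen and Yang (2021) and Ndaoud (2022) found exact recovery thresholds for isotropic Gaussian mixtures. Unknown covariances were treated by Brubaker and Vempala (2008), Davis, Díaz and Wang (2021), Chen and Zhang (2024) and Anderson et al. (2024). These results do not cover (1), where the regression is unknown and the sampling noise is non-Gaussian and depends on $\varepsilon_i$.

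We give a recovery condition for (1) and lower bounds that match it up to constants in the regimes described in Remark 2. We also improve the post-grouping rates. The procedure estimates the curves by spacings, removes the covariate effects, learns a metric from unlabelled data, and applies HAC.

Section 2 describes the transformation and its estimator. Section 3 gives the procedure, and Section 4 the theorems. Examples and a discussion follow in Sections 5 and 6. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Log Quantile Density Transformation

For a positive continuous density $z$ on $[0,1]$ with quantile function $Q$, the LQD transform is $\Psi(z)=\log Q'$. Since $\int_0^1e^{\Psi(z)}=1$, we impose (1) on the centred transform $f=\Psi(z)-\int_0^1\Psi(z)$. Conversely, a continuous $f$ determines the density $z_f$ with quantile function

$$
Q_f(u)=\int_0^ue^{f}\Big/\int_0^1e^{f}.
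$$

HLY use this normalization to generate their data.

### 2.2 Spacing Estimation

Fix a resolution $d\ge2$. Put $r=\lfloor(T+1)/d\rfloor$ and $u_j=(j-\frac12)/d$. Order the first $dr-1$ draws of subject $i$, set $Y_{i(0)}=0$ and $Y_{i(dr)}=1$, and define

$$
W_{ij}=\log\{Y_{i(jr)}-Y_{i((j-1)r)}\},\qquad 1\le j\le d.
$$

Subtract from these values their mean over $j$. Interpolate linearly between the $u_j$ and extend linearly to $[0,1]$. Call the result $\hat f_i$. Spacing estimators are classical (Bloch and Gastwirth, 1968; Vasicek, 1976).

Let $\mathcal If$ be the same construction applied to the values $f(u_j)$. If $\int f=0$, then

$$
\|\mathcal If-f\|_\infty\le C\min\{d^{-1/2}\|f'\|_2,\ d^{-2}\|f''\|_\infty\}. \tag{2}
$$

We also use the vector

$$
\Pi f=d^{-1/2}\Big(f(u_j)-d^{-1}\sum_{j'}f(u_{j'})\Big)_{j\le d}\in\mathbb R^d .
$$

## 3 Identification and Estimation Methodology

The inputs are an integer bound $\bar K$ and a level $\tau>0$. If a step below is undefined, the output is arbitrary.

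> **Algorithm 1.**
>
> 1. **Curves.** Compute $\hat f_i$ with $d=\lceil\tau^{-1/2}\rceil$.
> 2. **Splitting.** Assign the subjects independently and uniformly to six sets $A_s,B_s$, $s=1,2,3$.
> 3. **Initial estimation.** Estimate the covariate effects on each $A_s$.
> 4. **Metric.** Learn a linear map $F_s$ on each $B_s$.
> 5. **Grouping.** Run HAC and select the number of groups.
> 6. **Refinement.** Re-estimate all functions using the estimated groups.

### 3.1 Initial Estimation

Cut $[0,1]$ into $N=\lceil(n/\log n)^{1/5}\rceil$ equal cells. Let $\mathcal S$ be the space of functions that are affine on each cell. The *additive fit* to $(y_i)_{i\in A}$, in the manner of Stone (1985), minimizes

$$
\sum_{i\in A}\Big\{y_i-a-\sum_l s_l(X_{il})\Big\}^2
\quad\text{over } a\in\mathbb R,\ s_l\in\mathcal S,\ \sum_{i\in A}s_l(X_{il})=0.
$$

For each $j$, take $y_i=\hat f_i(u_j)$ and put $\hat g_l(u_j,\cdot)=s_l$. Extend in $u$ by linear interpolation. This fit contains no subject-specific terms. We write $g(u,x)=\sum_lg_l(u,x_l)$, and define $\hat g$ likewise.

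### 3.2 Identifying Latent Groups via HAC

Fix $s$ and let $\hat g$ be fitted on $A_s$. Generate independent $\zeta_i\sim N(0,I_d)$. For $i\notin A_s$, put

$$
R_i=R_i^{(s)}=\Pi\hat f_i-\Pi\hat g(\cdot,X_i)+\sqrt\tau\,\zeta_i .
$$

Write $\operatorname{av}$ for the average over $i\in B_s$. We construct a matrix $\hat J$ in one of two ways.

**Projection metric.** Let

$$
\hat\sigma^2(v)=\min_{c_1,\dots,c_{\bar K}}\operatorname{av}\min_k(v^\top R_i-c_k)^2 .
$$

Choose a positive definite $\hat J$ with $\hat\sigma^2(v)\le v^\top\hat J^{-1}v\le\kappa\hat\sigma^2(v)$ for all $v$, where $\kappa$ is at most twice the infimum of feasible values. Projected $k$-means criteria were used by Delaigle, Hall and Pham (2019). We do not claim that this metric is efficiently computable.

**Closed-form metric.** Let $\Phi$ list the monomials on $\mathbb R^d$ of degree at most $D=2\bar K$, and let $\nabla\Phi$ be its Jacobian. Put

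$$
\hat\Gamma=\operatorname{av}\Phi(R_i)\Phi(R_i)^\top,\qquad
\hat H=\operatorname{av}\nabla\Phi(R_i),\qquad
\hat J=\hat H^\top\hat\Gamma^{-1}\hat H.
$$

Equivalently,

$$
y^\top\hat Jy=\max_{\deg q\le D}\frac{\{\operatorname{av}\,y^\top\nabla q(R_i)\}^2}{\operatorname{av}\,q(R_i)^2}. \tag{3}
$$

This is a score matching estimate (Hyvärinen, 2005) of a Fisher information matrix. Hui and Lindsay (2010) used that matrix for projection pursuit.

With either metric, we next reduce the dimension as in Vempala and Wang (2004). Let $\hat P$ project onto the $\bar K$ leading eigenvectors of $\operatorname{av}\hat J^{1/2}R_iR_i^\top\hat J^{1/2}$, and set $F_s=\hat P\hat J^{1/2}$.

For a pair $i,i'$, take the first $s$ such that neither subject lies in $A_s\cup B_s$. Their dissimilarity is $|F_s(R_i^{(s)}-R_{i'}^{(s)})|$. Apply complete-linkage HAC to these dissimilarities.

### 3.3 Selection of the Number of Groups

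Call a partition in the HAC hierarchy *admissible* if every cluster has at least $n/\bar K$ members and all dissimilarities between members of different clusters exceed $\sqrt{\log n}$. The output $\hat G_1,\dots,\hat G_{\hat K}$ is the admissible partition with the most clusters.

### 3.4 Post-Grouping Estimation

Recompute $\hat f_i$ with $d=\lceil\min(n,T)^{1/2}\rceil$. Let $\tilde m_k$ be the mean of $\hat f_i$ over $\hat G_k$. Obtain $\tilde g_l$ as in Section 3.1, using all subjects and the responses $\hat f_i-\tilde m_k$, $i\in\hat G_k$.

The *oracle estimators* $m_k^*$ and $g_l^*$ use the true groups and replace $\hat f_i$ by $\mathcal If_i$. The oracle thus knows both the labels and the densities.

## 4 Theoretical Results

Write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\operatorname{Lip}$ for the Lipschitz constant. The numbers $p$, $\bar K$ and a sufficiently large $M$ are fixed. Constants $c,C$ depend only on them. Everything else may vary with $n$, and limits are taken as $n\to\infty$.

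**(A1)** Subjects are independent. The $X_i$ have a common density on $[0,1]^p$ with values in $[1/M,M]$. The partition is nonrandom, and $|G_k|\ge n/\bar K$.

**(A2)** The functions $m_k$ and $g_l$ are twice continuously differentiable, with derivatives of order at most two bounded by $M$. They integrate to zero in $u$, and $\mathbb Eg_l(u,X_{il})=0$.

**(A3)** The errors are $\varepsilon_i=\sum_{a\ge1}\xi_{ia}\psi_a$, where $\int\psi_a=0$ and $\sum_a\operatorname{Lip}(\psi_a)\le M$. Conditionally on $X_i$, the $\xi_{ia}$ are independent and centred, satisfy $\mathbb E\exp(\xi_{ia}^2/M^2)\le2$, and have absolutely continuous densities with Fisher information at most $M$.

**(A4)** $T\ge\log^2n$, and $L\in[1,\sqrt{\log n}]$ satisfies $P\{\max_i\operatorname{Lip}(\varepsilon_i)>2M^2L\}\to0$.

**Remark 1.** Assumption (A3) allows zero, bounded, Gaussian and heteroscedastic errors. It replaces the mixing and moment conditions of HLY and is not implied by them. It covers the errors in their simulation. Some regularity of the $\xi_{ia}$ is needed, since one group with errors $\pm\psi_1$ looks like two error-free groups.

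Under (A3), $\operatorname{Lip}(\varepsilon_i)$ has sub-Gaussian norm at most $M^2$, so $L=\sqrt{\log n}$ is always valid. One can take $L=1$ when the error slopes are bounded, as they are under the density bounds of HLY. One can also take $L=1$ when $\sum_a\operatorname{Lip}(\psi_a)\le M/\sqrt{\log n}$.

Let $\Sigma=\sum_a\psi_a\otimes\psi_a$. This is the error covariance when the $\xi_{ia}$ have unit variance. Define

$$
\Delta^2(\tau)=\min_{k\ne k'}\big\langle m_k-m_{k'},(\Sigma+\tau I)^{-1}(m_k-m_{k'})\big\rangle,
\qquad \omega_n=(\log n/n)^{2/5},
$$

with $\Delta=\infty$ if $K=1$. The initial estimator needs no separation.

**Theorem 1.** Assume (A1)–(A4). Let $A$ be nonrandom with $|A|\ge n/7$, and let $2\le d\le2\min(n,T)^{1/2}$. With probability tending to one,

$$
\max_l\|\hat g_l-g_l\|_\infty\le C(\omega_n+d^{-2}).
$$

The next two theorems are the main results.

**Theorem 2.** Assume (A1)–(A4). There is a constant $C_0$ such that, if

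$$
\max\{L^2/T,\ \omega_n^2\}\le\tau\le1/\log n
\qquad\text{and}\qquad
\Delta^2(\tau)\ge C_0\log n,
$$

then Algorithm 1 with the projection metric satisfies

$$
P\big(\hat K=K,\ \{\hat G_1,\dots,\hat G_{\hat K}\}=\{G_1,\dots,G_K\}\big)\to1 .
$$

If also $\tau\ge n^{-1/(14\bar K)}$, the same holds with the closed-form metric. The algorithm then uses $O(nT\log T+n^3)$ operations.

For the converse, fix $K\ge2$ and group sizes as in (A1). Let $P_{\rm rec}$ be the probability that a procedure returns the true partition, averaged over all labellings with these sizes.

**Theorem 3.** In (i) and (ii), the $\xi_{ia}$ are standard normal, and the procedure may know $K$, $m_k$, $g_l$ and $\Sigma$.

(i) For every model satisfying (A1)–(A4), every procedure and all large $n$,

$$
P_{\rm rec}\le C\,\frac{1+\Delta^2(1/T)}{\log n}.
$$

(ii) Let $K=2$, $g=0$, $\varepsilon_i(u)=\xi_{i1}(u-\frac12)$, $m_1=0$ and $m_2(u)=\alpha\cos2\pi u$, where $0<\alpha\le1$. For every $T$ and every procedure,

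$$
P_{\rm rec}\le o(1)+C\,\frac{\Delta^2(T^{-1}\log n)}{\log n}
=o(1)+\frac{C\alpha^2T}{2\log^2n}.
$$

(iii) Let $K=2$, $p=1$, $X_i$ be uniform, $\varepsilon_i=0$, $m_1=0$ and $m_2(u)=cn^{-2}\cos2\pi u$, with $c$ small. For every $T$ and every procedure that does not know $g_1$, there is a sequence of $g_1$ satisfying (A2) along which $P_{\rm rec}\to0$.

**Remark 2.** Suppose $\log^2n\le T\le(n/\log n)^{4/5}$. For Gaussian errors with $L=1$, Theorems 2 and 3(i) locate the threshold at $\Delta^2(1/T)\asymp\log n$. This holds for each individual covariance and each set of group curves.

For general Gaussian errors, the upper and lower bounds differ by at most a factor of order $\log n$ in $T$. Part (ii) shows that this factor cannot be removed from Theorem 2. Part (iii) shows that some lower limit on $\tau$ depending on $n$ is necessary. In particular, the separation condition of HLY cannot suffice uniformly over the model, even without errors.

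We turn to the post-grouping estimators, with estimated labels matched to the true ones.

**Theorem 4.** Under the conditions of Theorem 2,

$$
\|\tilde m_k-m_k\|_\infty=O_p(n^{-1/2}+T^{-1}),\qquad
\|\tilde g_l-g_l\|_\infty=O_p(\omega_n+T^{-1}).
$$

**Theorem 5.** Assume the conditions of Theorem 2.

(i) If $T/n^{1/2}\to\infty$, then $\|\tilde m_k-m_k^*\|_\infty=o_p(n^{-1/2})$. Moreover,

$$
|G_k|^{1/2}\{\tilde m_k(u)-m_k(u)\}/\sigma_k(u)\xrightarrow{D}N(0,1)
$$

whenever $\sigma_k^2(u)=|G_k|^{-1}\sum_{i\in G_k}\operatorname{Var}\{g(u,X_i)+\varepsilon_i(u)\}$ is bounded away from zero.

(ii) If $T/n^{2/5}\to\infty$, then $\|\tilde g_l-g_l^*\|_\infty=o_p(n^{-2/5})$.

**Remark 3.** The term $\omega_n$ is the optimal uniform rate for a twice differentiable regression function (Stone, 1982). The term $n^{-1/2}$ is unavoidable for fixed nonzero Gaussian errors. Indeed, shifting $m_k$ by $n^{-1/2}\psi_1$ changes the law of the fully observed curves by Kullback–Leibler divergence at most $1/2$. The faster normalization in Theorem 5(i) of HLY therefore cannot hold uniformly for such errors.

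## 5 Examples

**No subject-level error.** Here $\Delta^2(\tau)=\delta^2/\tau$, where $\delta=\min_{k\ne k'}\|m_k-m_{k'}\|_2$. In the range of Remark 2, the threshold is $\delta\asymp\sqrt{\log n/T}$. This is of smaller order than $T^{-2/5}$ once $T\gg\log^5n$.

**Differences outside the error span.** Fix the model, and suppose no difference $m_k-m_{k'}$ lies in the closed span of the $\psi_a$. The centred group curves and errors simulated by HLY have this property. Then $\tau\Delta^2(\tau)$ is bounded below. Take $\tau=\max\{T^{-1}\log n,n^{-1/(14\bar K)}\}$. Theorem 2 gives recovery in polynomial time once $T$ exceeds a multiple of $\log^2n$. By Theorem 3(ii), this order cannot be reduced in general.

**Differences absorbed by the error.** Fix a Gaussian model in which $m_1-m_2=\sum_ah_a\psi_a$ for some $h\in\ell^2$. Then $\Delta^2(\tau)\le|h|^2$ for all $\tau$. Theorem 3(i) rules out exact recovery however large $T$ is.

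## 6 Discussion

The quantity $\Delta(\tau)$ accounts for two sources of noise. Variation between subjects enters through $\Sigma$, and sampling within subjects enters through $\tau$. Theorem 3(ii) shows that the two interact: subjects with steep errors reveal less about their group in each draw.

Our thresholds are sharp in order only. The smallest attainable $\tau$ lies between $n^{-4}$ and $n^{-4/5}$, up to logarithms, and we have not determined it. We do not claim that the term $T^{-1}$ in Theorem 4 is optimal, and we have not studied the procedure numerically. Covariate distributions that differ between groups would need another initial estimator.

## Appendix: Proofs

We use the standard Hoeffding, Bernstein and Vapnik–Chervonenkis inequalities and basic properties of Orlicz norms (Vershynin, 2018). Throughout, $n$ is large.

### A.1 Spacings

**Lemma 1.** Let $2\le d\le2\sqrt T$, and omit the subject index. There are random variables $w\in\mathbb R^d$ and $\rho\ge0$, jointly independent of $(X,\xi)$, with the following properties.

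(a) $|\Pi\hat f-\Pi f-w|\le\operatorname{Lip}(f)\rho$, and $P(\rho>1/d+t)\le2e^{-Tt^2}$.

(b) $\mathbb E\exp(t\sqrt{dr}\,v^\top w)\le e^{2t^2}$ for $|v|=1$ and $|t|\le\sqrt r/2$.

(c) Hold the uniform variables generating the sample fixed. The derivative of $\Pi\hat f$ with respect to $f$ in a Lipschitz direction $\varphi$ is within $\operatorname{Lip}(\varphi)\rho$ of $\Pi\varphi$.

(d) Put $\eta=\hat f-\mathcal If$. Given $X$, each $\eta(u_j)$ has mean $O(d^{-2})$ and sub-exponential norm $O(d^{-1/2})$.

*Proof.* Write $Y_t=Q_f(U_t)$ with independent uniform $U_t$. Let $I_j=[U_{((j-1)r)},U_{(jr)}]$, with $U_{(0)}=0$ and $U_{(dr)}=1$. We may write $|I_j|=\gamma_j/\sum_{j'}\gamma_{j'}$ with independent $\mathrm{Gamma}(r,1)$ variables (Pyke, 1965). Up to a term not depending on $j$,

$$
W_j=\log\gamma_j+a_j,\qquad a_j=\log\Big(|I_j|^{-1}\int_{I_j}e^f\Big).
$$

Let $w$ be $d^{-1/2}$ times the centred vector $(\log\gamma_j)_j$, and let $\rho=\max_j\max_{u\in I_j}|u-u_j|$. Then $|a_j-f(u_j)|\le\operatorname{Lip}(f)\rho$.

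Also, $\rho$ is at most $1/d$ plus the Kolmogorov distance of the uniform sample from its law. For a sample of size $T'$, that distance exceeds $t$ with probability at most $2e^{-2T't^2}$ (Massart, 1990). Since $T'=dr-1\ge T/2$, (a) follows.

We have $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$. Hence, for $|t|\le r/2$,

$$
\log\mathbb Ee^{t(\log\gamma_j-\mathbb E\log\gamma_j)}\le2t^2/r. \tag{4}
$$

Independence gives (b). The derivative of $a_j$ is $\int_{I_j}\varphi e^f/\int_{I_j}e^f$, an average of $\varphi$ over $I_j$. This gives (c).

For (d), the centred logarithms of the $\gamma_j$ have mean zero. Hoeffding's lemma gives

$$
0\le a_j-|I_j|^{-1}\int_{I_j}f\le\operatorname{Lip}(f)^2\rho^2/2.
$$

Given $X$ and the $U_t$, the average of $\varepsilon$ over $I_j$ has mean zero. For $\mu=m_k+g(\cdot,X)$, Taylor's formula gives

$$
|I_j|^{-1}\int_{I_j}\mu=\mu(u_j)+\mu'(u_j)\{\operatorname{mid}(I_j)-u_j\}+O(\rho^2).
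$$

The middle term has mean zero because $\mathbb EU_{(jr)}=j/d$. Since $\mathbb E\rho^2\le Cd^{-2}$, the bound on the mean follows.

Finally, the gamma part of $\eta(u_j)$ has sub-exponential norm $O(r^{-1/2})$ by (4), and $r\ge cd$. The remaining part is at most $2\operatorname{Lip}(f)\rho$. This product of sub-Gaussian variables has sub-exponential norm $O(1/d)$. ∎

### A.2 Proof of Theorem 1

Let $b$ range over the functions $1_I(x)$ and $N\{x-\operatorname{mid}(I)\}1_I(x)$, where $I$ is a cell. Put

$$
\mathcal N(y)=\max_{l,b}\Big|\frac Nn\sum_{i\in A}b(X_{il})y_i\Big|.
$$

**Lemma 2.** (a) With probability tending to one, for every $y$ the additive fit is unique and satisfies

$$
\max_l\|s_l\|_\infty\le C\mathcal N(y)\le C'\max_i|y_i|.
$$

(b) Suppose the pairs $(X_i,y_i)$ are independent and each $y_i$ has conditional sub-exponential norm at most $\sigma$ given $X_i$. Suppose also that $\sum_{i\in A}\mathbb Eb(X_{il})y_i=0$ for all $b,l$. Then $\mathcal N(y)\le C\sigma\omega_n$ with probability at least $1-n^{-2}$.

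*Proof.* We may normalize by $\int s_l=0$, since empirical recentring at most doubles $\|s_l\|_\infty$.

The additive space has a Lebesgue-orthonormal basis whose squares sum to at most $CN$ at every point. Its empirical Gram matrix is therefore within $O_p(N/\sqrt n)$ of its expectation in Frobenius norm. By (A1), the empirical and Lebesgue norms on this space are equivalent with probability tending to one.

By Chernoff's bound, we may also assume that each cell of each coordinate holds at most $Cn/N$ points. Likewise, each pair of cells in different coordinates holds at most $Cn/N^2$ points. The first of these facts gives the second inequality in (a).

Test the normal equations against the fitted function $F=a+\sum_ls_l$. This gives $\|F\|_2^2\le C\mathcal N(y)\|F\|_2$, so

$$
|a|+\sum_l\|s_l\|_2\le C\mathcal N(y).
$$

Now test against $s_l1_I$, and put $t=\sup_I|s_l|$. Norm equivalence and the cell counts give

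$$
\frac{ct^2}{N}\le\frac{Ct}{N}\Big\{\mathcal N(y)+|a|+\sum_{l'\ne l}\frac1N\sum_{I'}\sup_{I'}|s_{l'}|\Big\}\le\frac{C't}{N}\mathcal N(y).
$$

This proves (a).

For (b), $\mathbb E|b(X_{il})y_i|^m\le Cm!\sigma^m/N$ for $m\ge2$. Bernstein's inequality and a union bound give $\mathcal N(y)\le C\sigma\sqrt{N\log n/n}$ with the stated probability. ∎

To prove Theorem 1, fix $j$. Let $\bar m$ be the mean of $m_{k(i)}$ over $A$. Choose $s_l^0\in\mathcal S$ within $CN^{-2}$ of $g_l(u_j,\cdot)$ in uniform norm. Write

$$
\hat f_i(u_j)=\bar m(u_j)+\sum_ls_l^0(X_{il})+y_i'+y_i'',
$$

where

$$
y_i''=m_{k(i)}(u_j)-\bar m(u_j)+\hat f_i(u_j)-\mathbb E\{\hat f_i(u_j)\mid X_i\}.
$$

By (2) and Lemma 1(d), $|y_i'|\le C(N^{-2}+d^{-2})$. Lemma 2(b) applies to $y''$ with $\sigma=C$, because the $X_i$ have a common law and $\sum_{i\in A}(m_{k(i)}-\bar m)=0$. By Hoeffding's inequality, the empirical mean of $s_l^0$ is $O(N^{-2}+\sqrt{\log n/n})$ with probability at least $1-n^{-2}$.

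Linearity of the fit, Lemma 2(a) and a union bound prove the claim at all $u_j$. Interpolation adds $O(d^{-2})$. ∎

### A.3 Proof of Theorem 2

With probability tending to one, each of the six sets contains at least one seventh of every group. Condition on such a split and fix $s$. Condition also on data in $A_s$ for which $\|\hat g-g\|_\infty\le C\sqrt\tau$. This event has probability tending to one by Theorem 1.

Put

$$
\Theta h=\sum_ah_a\psi_a,\qquad S=(\Pi\Theta)(\Pi\Theta)^*+\tau I_d,\qquad |v|_S^2=v^\top Sv.
$$

Then $\operatorname{Lip}(\Theta h)\le M|h|$ and $\tau I\preceq S\preceq CI$. For any bounded operator $\Omega$ between Hilbert spaces, the ridge identity states that

$$
\langle y,(\Omega\Omega^*+\tau I)^{-1}y\rangle=\min_h\{|h|^2+\tau^{-1}\|y-\Omega h\|^2\}. \tag{5}
$$

If $\int\varphi=0$, approximation by a step function gives $\|\varphi\|_2\le|\Pi\varphi|+\operatorname{Lip}(\varphi)/d$. Apply this to $\varphi=m_k-m_{k'}-\Theta h$. Using (5) for both $\Theta$ and $\Pi\Theta$, together with $1/d\le\sqrt\tau$, we obtain

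$$
|\Pi(m_k-m_{k'})|_{S^{-1}}\ge c\Delta(\tau)-C,\qquad k\ne k'. \tag{6}
$$

Let $Z_i=R_i-\Pi m_{k(i)}$.

**Lemma 3.** Let $i\notin A_s$ and $|v|_S=1$.

(a) $\|v^\top Z_i\|_{L^t}\le C_t$ for each fixed $t\ge1$.

(b) $P\{|v^\top Z_i|>C\sqrt{\log n},\ \operatorname{Lip}(\varepsilon_i)\le2M^2L\}\le n^{-2}$.

(c) If $q$ is $C^1$ and $q,\nabla q$ have polynomial growth, then for every $y\in\mathbb R^d$,

$$
|\mathbb E\,y^\top\nabla q(R_i)|\le C|y|_{S^{-1}}\|q(R_i)\|_{L^2}.
$$

(d) The variable $v^\top R_i$ has a density bounded by $C$.

*Proof.* By Lemma 1(a),

$$
Z_i=\Pi\varepsilon_i+\sqrt\tau\zeta_i+w_i+e_i,\qquad |e_i|\le\operatorname{Lip}(f_i)\rho_i+C\sqrt\tau .
$$

The variable $v^\top(\Pi\varepsilon_i+\sqrt\tau\zeta_i)$ has bounded sub-Gaussian norm. Also $|v|\le\tau^{-1/2}\le\min(d,\sqrt T)$. Thus (a) follows from Lemma 1(a,b).

For (b), note that $r\ge c\sqrt T\ge c\log n$. Lemma 1(b) may therefore be used with $t$ a small multiple of $\sqrt{\log n}$. It gives $|v^\top w_i|\le C\sqrt{\log n}$ outside an event of probability $n^{-3}$. Outside another such event, the bound on $\operatorname{Lip}(\varepsilon_i)$ implies

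$$
\operatorname{Lip}(f_i)\rho_i\le CL\{1/d+\sqrt{\log n/T}\}\le C'\sqrt{\tau\log n}.
$$

This proves (b).

For (c), omit $i$ and take a finitely supported $h$. Put $\dot R=\sum_ah_a\,\partial R/\partial\xi_a$. Lemma 1(c) gives $|\dot R-\Pi\Theta h|\le M|h|\rho$.

Let $\ell_a$ be minus the logarithmic derivative of the conditional density of $\xi_a$, evaluated at $\xi_a$. Given $X$, the $\ell_a$ are independent and centred, with variances at most $M$. The vector $R$ is Lipschitz in each $\xi_a$, so integration by parts yields

$$
\mathbb E\,\dot R^\top\nabla q(R)=\mathbb E\Big[q(R)\sum_ah_a\ell_a\Big].
$$

Since $\dot R$ is independent of $\zeta$, Gaussian integration by parts yields

$$
\mathbb E\,(y-\dot R)^\top\nabla q(R)=\tau^{-1/2}\,\mathbb E[q(R)\,\zeta^\top(y-\dot R)].
$$

Add the two identities and apply Cauchy–Schwarz. As $\|\rho\|_{L^2}\le C\sqrt\tau$,

$$
|\mathbb E\,y^\top\nabla q(R)|\le C\|q(R)\|_{L^2}\{|h|+\tau^{-1/2}|y-\Pi\Theta h|\}.
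$$

Taking the infimum over $h$ and using (5) proves (c).

For (d), take $y=Sv$ and $q(x)=\phi(v^\top x)$ in (c). This gives $|\mathbb E\phi'(v^\top R)|\le C\|\phi\|_\infty$. Let $\phi'$ approximate the indicator of an interval $I$. Then $P(v^\top R\in I)\le C|I|$. ∎

**Lemma 4.** With probability tending to one,

$$
\operatorname{av}Z_iZ_i^\top\preceq CS,\qquad cS^{-1}\preceq\hat J\preceq CS^{-1}. \tag{7}
$$

This holds for either metric, in its stated range of $\tau$.

*Proof.* By Lemma 3(a), $S^{-1/2}(\operatorname{av}Z_iZ_i^\top)S^{-1/2}$ has expectation at most $CI$, and each entry has variance $O(1/n)$. Its Frobenius deviation is $O_p(d/\sqrt n)=o_p(1)$, since $d\le Cn^{2/5}$. This proves the first assertion.

*Projection metric.* Taking the centres $v^\top\Pi m_k$ shows that $\hat\sigma^2(v)\le C|v|_S^2$.

By Lemma 3(d), for a small constant $c$ every slab $\{x:|v^\top x-a|\le c|v|_S\}$ with $v\ne0$ has probability at most $1/(4\bar K)$ under each $R_i$. Slabs have VC dimension $O(d)$, and $d\log n/n\to0$. With probability tending to one, all these slabs therefore have empirical mass at most $1/(2\bar K)$. The symmetrization argument behind this bound needs only independence.

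Any $\bar K$ centres thus leave half of the projected points at distance greater than $c|v|_S$. Hence $\hat\sigma^2(v)\asymp|v|_S^2$ uniformly in $v$. A multiple of $S^{-1}$ is feasible with bounded $\kappa$, which proves (7).

*Closed-form metric: population bound.* Let $R$ have the average of the laws of $R_i$, $i\in B_s$. Define $J$ by (3), with expectations under $R$ in place of averages. Lemma 3(c) and Cauchy–Schwarz give $J\preceq CS^{-1}$.

For the reverse bound, fix $|v|_S=1$ and put $a_k=v^\top\Pi m_k$. The law $\mu$ of $v^\top R$ is a mixture of $K$ group laws $\mu_k$, with weights bounded below. Each $\mu_k$ has a bounded density and bounded moments about $a_k$. Consequently, for polynomials $P$ of degree at most $K$,

$$
\|P\|_{L^2(\mu_k)}\asymp\|P\|_{L^4(\mu_k)}\asymp\max_{0\le j\le K}|P^{(j)}(a_k)|. \tag{8}
$$

The upper bounds in (8) follow from the moments. For the lower bounds, normalize the maximum to one and take an interval of constant length about $a_k$ with mass at least $1/2$. If $|P|\le\epsilon$ on a subset of mass $1/4$, the density bound supplies $K+1$ points of that subset at mutual distance at least $c$. Lagrange interpolation then forces $\epsilon\ge c'$.

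Let $\partial$ be differentiation on these polynomials, equipped with the inner product of $L^2(\mu)$. As in the moment method of Lindsay (1989), consider $P_0(t)=\prod_k(t-a_k)$. It vanishes at every $a_k$, so (8) gives $\|P_0\|\le C\|P_0'\|$. Hence $\|\partial\|_F\ge c$.

The operator $\partial$ is nilpotent, so $\operatorname{tr}\partial^2=0$ and

$$
\|\partial+\partial^*\|_F^2=2\|\partial\|_F^2.
$$

The space has dimension $K+1$. Some unit eigenvector $P$ of $\partial+\partial^*$ therefore satisfies

$$
\Big|\int(P^2)'\,d\mu\Big|=|\langle P,(\partial+\partial^*)P\rangle|\ge c.
$$

By (8) and the lower bound on the weights, $\int P^4d\mu\le C$.

Given $y\ne0$, choose $v=S^{-1}y/|y|_{S^{-1}}$ and $q(x)=P(v^\top x)^2$. Then $\deg q\le D$, and the definition of $J$ gives $y^\top Jy\ge c|y|_{S^{-1}}^2$.

*Closed-form metric: sampling error.* The number of monomials is $\nu\le C\tau^{-D/2}$. Condition on everything except the added Gaussian vector and expand in Hermite polynomials. For $\deg q\le D$, this shows that every partial derivative $\partial^{\mathbf a}q$ satisfies

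$$
\|\partial^{\mathbf a}q(R)\|_{L^2}\le C\tau^{-D/2}\|q(R)\|_{L^2}.
$$

Take expectations in the Taylor identity

$$
\partial^{\mathbf a}q(0)=\sum_{\mathbf b}\partial^{\mathbf a+\mathbf b}q(R)(-R)^{\mathbf b}/\mathbf b!.
$$

The coordinates of $R$ have bounded moments by Lemma 3(a). The coefficient vector of $q$ therefore has norm at most

$$
C\nu^{3/2}\tau^{-D/2}\|q(R)\|_{L^2}\le C'\tau^{-5D/4}\|q(R)\|_{L^2}.
$$

Both $\hat\Gamma$ and $\hat H$ are within $O_p(\nu/\sqrt n)$ of their means in Frobenius norm. Thus, uniformly over $\|q(R)\|_{L^2}=|y|_{S^{-1}}=1$, both averages in (3) differ from their means by

$$
O_p(\tau^{-3D}n^{-1/2})=O_p(n^{-1/14}).
$$

The bounds on $J$ therefore pass to $\hat J$. ∎

We now finish the proof on the event (7). Form the matrix with rows $|B_s|^{-1/2}R_i^\top\hat J^{1/2}$, $i\in B_s$. It equals $\mathbf M+\mathbf Z$, where the mean part $\mathbf M$ has rank at most $K$ and $\|\mathbf Z\|_{\rm op}\le C$. Optimality of the truncated singular value decomposition gives

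$$
\|\mathbf M(I-\hat P)\|_{\rm op}\le2\|\mathbf Z\|_{\rm op}.
$$

Each group occupies a fixed fraction of the rows. Hence $|(I-\hat P)\hat J^{1/2}\Pi m_k|\le C$. With (6) and (7), this yields

$$
|F_s\Pi(m_k-m_{k'})|\ge c\Delta(\tau)-C,\qquad k\ne k'. \tag{9}
$$

If $o$ is a unit vector in the range of $\hat P$, then $|\hat J^{1/2}o|_S\le C$ by (7). Subjects outside $A_s\cup B_s$ are independent of $F_s$. Apply Lemma 3(b) to an orthonormal basis of that range, and use (A4). With probability tending to one,

$$
|F_sZ_i^{(s)}|\le C_1\sqrt{\log n}\qquad\text{for all }s\text{ and all }i\notin A_s\cup B_s. \tag{10}
$$

Call $i$ *exceptional* if $|F_sZ_i^{(s)}|>\frac12\sqrt{\log n}$ for some such $s$. Lemma 3(a) and Markov's inequality show that there are $O_p(n/\log n)$ exceptional subjects.

For large $C_0$, (9) and (10) make every between-group dissimilarity larger than both $\sqrt{\log n}$ and every within-group dissimilarity. HAC therefore completes all merges within groups before any merge between groups. The true partition occurs in the hierarchy and is admissible.

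Any finer partition in the hierarchy has two clusters inside one true group. If both have at least $n/\bar K$ members, each contains a nonexceptional subject. The dissimilarity of these two subjects is at most $\sqrt{\log n}$. No finer partition is admissible, and the recovery claim follows.

For the closed-form metric, $\nu\le Cn^{1/14}$. Sorting and a direct implementation of HAC then dominate the running time. ∎

### A.4 Proof of Theorem 3

**Lemma 5.** If $f$ is Lipschitz and $\varphi$ is continuous with $\|\varphi\|_\infty\le1$, then

$$
\mathrm{KL}(z_f\|z_{f+\varphi})\le Ce^{C\operatorname{Lip}(f)}\|\varphi\|_2^2.
$$

*Proof.* Put $\Lambda=\operatorname{Lip}(f)$. Add a constant to $f$ so that $\int e^f=1$, which gives $|f|\le\Lambda$. The number $a=\log\int e^{f+\varphi}$ satisfies $|a|\le\min\{1,Ce^\Lambda\|\varphi\|_2\}$. Hence $\|Q_{f+\varphi}-Q_f\|_\infty\le Ce^{2\Lambda}\|\varphi\|_2$.

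The map $V=Q_f^{-1}\circ Q_{f+\varphi}$ is therefore uniformly within $Ce^{3\Lambda}\|\varphi\|_2$ of the identity. Moreover,

$$
\frac{z_f}{z_{f+\varphi}}\big(Q_{f+\varphi}(u)\big)=V'(u)=\exp\{\varphi(u)-a+f(u)-f(V(u))\}. \tag{11}
$$

The exponent is bounded in absolute value by $2+\Lambda$ and has $L^2$ norm at most $Ce^{4\Lambda}\|\varphi\|_2$. Now use $\mathrm{KL}\le\chi^2=\int(V'-1)^2$. ∎

We use Fano's inequality in the following form. Among $m\ge2$ equally likely laws $P_1,\dots,P_m$, the probability of identifying the true one is at most

$$
\{\max_j\mathrm{KL}(P_j\|P_0)+\log2\}/\log m \tag{12}
$$

for any reference law $P_0$.

To apply it, fix labels $k\ne k'$ and a set $H$ of subjects, which may depend on the $\xi_{ia}$. Draw a uniform labelling $G^0$ with the given sizes. Exchange the labels of a uniform pair from $(H\cap G_k^0)\times(H\cap G_{k'}^0)$, doing nothing if this set is empty.

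This transition is symmetric. The resulting labelling is therefore uniform and independent of the covariates and errors. Take it as the truth and reveal $G^0$. Distinct exchanges give distinct partitions, since all groups have at least three members.

**Part (i).** Write $\Delta=\Delta(1/T)$. We may assume $\Delta^2\le\log n$. Choose $k,k'$ attaining the minimum. By (5),

$$
m_k-m_{k'}=\Theta h+\varphi,\qquad |h|^2+T\|\varphi\|_2^2=\Delta^2.
$$

Here $\operatorname{Lip}(\varphi)\le C\sqrt{\log n}$ and $\|\varphi\|_2^2\le1/\log n$. If $\|\varphi\|_\infty>1$, the first bound would force $\|\varphi\|_2^2\ge c/\sqrt{\log n}$. So $\|\varphi\|_\infty\le1$.

Under label $k$, the curve is $F=m_k+g(\cdot,X)+\sum_a\xi_a\psi_a$ with standard normal $\xi_a$. Under label $k'$, it is $F-\varphi$ with the $\xi_a$ shifted to mean $-h_a$. Let $P_k,P_{k'}$ be the two laws of one subject's data. The chain rule, data processing and Lemma 5 give

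$$
\mathrm{KL}(P_k\|P_{k'})\le\tfrac12|h|^2+T\,\mathbb E\,\mathrm{KL}(z_F\|z_{F-\varphi})\le C\Delta^2,
$$

because $\operatorname{Lip}(F)$ is sub-Gaussian. The reverse divergence obeys the same bound.

An exchange alters two subjects. Take $H$ to be all subjects and $P_0$ the law under $G^0$. Then (12), with $m\ge(n/\bar K)^2$, proves (i).

**Part (ii).** Since $\cos2\pi u$ is orthogonal to $u-\frac12$, we have $\Delta^2(\tau)=\alpha^2/(2\tau)$.

Reveal the $\xi_{i1}$ and let $H=\{i:\xi_{i1}\ge\sqrt{\log n}\}$. With probability tending to one, $H$ contains at least $n^{1/3}$ members of each group of $G^0$.

Consider $\xi_{i1}=\lambda\ge\sqrt{\log n}$. Integration by parts gives, uniformly in $u$,

$$
\mathcal A(u):=\lambda\int_0^ue^{\lambda t+m_2(t)}dt=e^{\lambda u+m_2(u)}-e^\alpha+O(\alpha e^{\lambda u}/\lambda).
$$

Since $m_2(1)=m_2(0)=\alpha$, it follows that $\mathcal A(1)/(e^\lambda-1)=e^\alpha+O(\alpha/\lambda)$.

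For $f(u)=\lambda u$ we have $Q_f^{-1}(y)=\lambda^{-1}\log\{1+(e^\lambda-1)y\}$. With $\varphi=m_2$, the likelihood ratio in (11) is therefore

$$
V'(u)=\frac{e^{\lambda u+m_2(u)}}{\mathcal A(u)+\mathcal A(1)/(e^\lambda-1)}=1+O(\alpha/\lambda).
$$

Both divergences between the two densities are thus $O(\alpha^2/\log n)$. An exchange within $H$ costs at most $CT\alpha^2/\log n$. Apply (12) with $m\ge n^{2/3}$.

**Part (iii).** Choose a smooth $b$ supported in $(0,1)$, with $\int b=0$ and $b=1$ on $[1/8,1/4]$. For independent fair bits $\beta_j$, let

$$
g_1(u,x)=m_2(u)\sum_{j=0}^{n-1}\beta_jb(nx-j).
$$

Every realization satisfies (A2) if $c$ is small.

Consider subjects that are alone in their interval $[j/n,(j+1)/n)$ and have $nX_i-j\in[1/8,1/4]$. Their number is at least a constant times $n$ with probability tending to one, by the bounded differences inequality. Call such a subject *ambiguous* if $(k(i),\beta_j)$ is $(1,1)$ or $(2,0)$. In both cases $f_i=m_2$. The numbers $n_1,n_2$ of the two kinds tend to infinity in probability.

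Reveal the set of ambiguous subjects, all other labels and the bits of all other intervals. The remaining $\binom{n_1+n_2}{n_1}$ labellings are equally likely and give the same law of the data. At most two labellings define the same partition, so the average success probability tends to zero. Some realization of $g_1$ has success probability no larger than this average. ∎

### A.5 Proofs of Theorems 4 and 5

By Theorem 2, it suffices to study the estimators computed with the true groups. Now $d\ge\log n$ and $d^{-2}\le T^{-1}+n^{-1}$.

The difference $\tilde m_k-m_k^*$ is the group mean $\bar\eta_k$ of the $\eta_i$. Lemma 1(d), Bernstein's inequality and a union bound over $j$ give

$$
\|\bar\eta_k\|_\infty=O(d^{-2})+O_p\Big(\sqrt{\frac{\log d}{dn}}\Big)=O(T^{-1})+o_p(n^{-1/2}). \tag{13}
$$

Let $\bar v_k$ be the group mean of $v_i=g(\cdot,X_i)+\varepsilon_i$. The $v_i$ are independent and centred, integrate to zero, and satisfy $\mathbb E\|v_i'\|_2^2\le C$. Hence

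$$
\|\bar v_k\|_\infty\le\|\bar v_k'\|_2=O_p(n^{-1/2}).
$$

Since $m_k^*=\mathcal I(m_k+\bar v_k)$, (2) and (13) yield

$$
\|\tilde m_k-m_k-\bar v_k\|_\infty=O(T^{-1})+o_p(n^{-1/2}).
$$

This proves the first rate in Theorem 4. Together with (13) and Lyapunov's central limit theorem, it proves Theorem 5(i).

For $\tilde g_l$, repeat the proof of Theorem 1 with $\bar m=0$. Remove the group term from $y_i''$ and include $(m_{k(i)}-\tilde m_{k(i)})(u_j)$ in $y_i'$. Lemma 2(a) holds for all response vectors at once, so the second rate in Theorem 4 follows.

Finally, $\tilde g_l-g_l^*$ is obtained by fitting the responses $\eta_i(u_j)-\bar\eta_{k(i)}(u_j)$. Split $\eta_i(u_j)$ into its conditional mean and a centred part. Lemmas 1(d) and 2, with (13), give

$$
\|\tilde g_l-g_l^*\|_\infty=O_p(T^{-1}+n^{-1/2}+d^{-1/2}\omega_n).
$$

Since $d^{-1/2}\omega_n\le n^{-2/5}(\log n)^{-1/10}$, Theorem 5(ii) follows. ∎
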